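# Spurious Quantile Factors and Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applications of Quantile Factor Analysis (QFA) select several factors at the median but only one in the tails, and that factor is poorly explained by the mean factors. We ask what QFA estimates when it extracts too few factors. We study a pure location model, with bounded factors and loadings and i.i.d. errors whose density is positive, smooth and eventually decreasing. Beyond an explicit quantile level, the one-factor estimator converges at the usual rate to a strictly convex function of the mean factors. As the level tends to one, this function, centered and rescaled, tends to the optimal transport potential from the law of the factors to the law of the loadings if the errors are Gaussian. It tends to the entropic potential if they are logistic. For centered, moderately weak factors with centered loadings, we treat every underfitted order: the first estimated factor is asymptotically a quadratic form in the omitted factors. At a particular factor strength, the recommended rank estimator also selects a hump-shaped number of factors across quantiles. No moment of the errors is required.

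## 1 Introduction

Chen, Dolado and Gonzalo (2021; CDG hereafter) introduced Quantile Factor Models (QFM) to capture common factors that move parts of a distribution other than its mean. Their estimator, QFA, minimizes the check loss over matrices of a given rank. Their three applications share a pattern.¹ At $\tau=0.01,0.05,0.95,0.99$ exactly one factor is selected, against two to six at the median. Regressions on the factors from Principal Components Analysis (PCA) give $R^2$ between 0.26 and 0.73 for these tail factors, and above 0.92 for the median factors.

The pattern is puzzling, because in every theoretical example of CDG the number of factors is *smallest* at the median. It suggests that the tails may be underfitted. With PCA, underfitting is easy to interpret, since one simply obtains the leading factors. This paper asks what happens with QFA.

To see that the answer is different, take $X_{it}=a_i'b_t+\epsilon_{it}$ with i.i.d. Gaussian errors. Let the loadings $a_i$ and the factors $b_t$ both be uniform on a ball centered at the origin. This model has no common volatility and no tail factor. Yet we show that the single QFA factor at a high quantile is approximately an affine function of $|b_t|^2$. It is uncorrelated with the mean factors, and it is large when they are large in absolute value. It would naturally be read as a volatility factor.

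Our results concern the location model with bounded factors and loadings and i.i.d. errors (Assumption 1).

1. Beyond an explicit quantile level, the nonconvex population problem with one factor has a unique global solution. It is a strictly convex function of $b_t$, and QFA estimates it at the rate available under correct specification.
2. We find the limit of this function as $\tau\to1$, provided that the score $-g'/g$ of the error density has a limit. An infinite limit gives the Brenier potential, and a finite positive limit gives the Schrödinger potential. For Student errors with centered factors and loadings, we obtain a quadratic form.
3. For centered, moderately weak factors with centered loadings, we expand the estimator at every underfitted order. When the loadings are of order $\min\{N,T\}^{-1/6}$, we also find the limit of the rank estimator recommended by CDG. The resulting procedure reproduces the pattern described above.

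**Related literature**

The theories of CDG and of Ando and Bai (2020) describe estimators that use enough factors. Chen and Feng (2025) allow factors to be weak at some quantiles by pooling levels. Liu (2026) allows weakly dependent errors, and shows that a genuine common shock in the errors can act as an omitted quantile factor. In our model there is no such shock. To our knowledge, the limit of underfitted QFA has not been characterized before. Angrist, Chernozhukov and Fernández-Val (2006) study misspecified quantile regression with observed regressors, which is a convex problem. Spurious PCA factors have been traced to nonstationarity (Onatski and Wang, 2021) and to heavy tails (Hu et al., 2025). Neither is needed here.

Carlier, Chernozhukov and Galichon (2016) use optimal transport to define vector quantiles. Here it emerges from a scalar check loss, and it matches units with dates. Chiang et al. (2026) use linear programming duality for additive two-way quantile regression under correct specification.

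Several of our tools have precedents. Rank-one approximation in absolute loss is NP-hard in general (Gillis and Vavasis, 2018). However, one-sided rank-one approximation of a positive matrix can be made convex, and a logarithmic version is dual to a transportation problem; see Leplat et al. (2021) and the references there. We show that a logarithmic change of variables convexifies the expected check loss on a region, and that every competitor can be moved into that region at a gain. The second step resembles the contraction analysis of matrix scaling (Franklin and Lorenz, 1989). Our passage to the limit is a compactness argument of the kind used for regularized transport potentials (Nutz and Wiesel, 2022).

**Structure of the Paper**

Section 2 gives the model and examples. Section 3 studies one factor in the tail. Section 4 treats several factors and the choice of their number. Section 5 returns to the evidence, and Section 6 concludes. All proofs are in the Appendix.

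**Notations**

Let $L=\min\{\sqrt N,\sqrt T\}$. For vectors in $\mathbb R^N$ or $\mathbb R^T$ and for $N\times T$ matrices, $\langle\cdot,\cdot\rangle$ is the *average* of entrywise products and $\|\cdot\|$ is the associated norm. For functions, $\|\cdot\|$ is the $L^2$ norm. Singular values of a matrix $m$ are those of $m/\sqrt{NT}$, and singular vectors have norm one. The Euclidean norm on $\mathbb R^r$ is $|\cdot|$, and $\lesssim$ denotes inequality up to a constant.

¹ Tables 7 and 8 of arXiv:1911.02173, version of March 2020, whose numbering we use.

## 2 The Model and Some Examples

### 2.1 The Location Model and the Estimator

Let
$$X_{it}=a_i'b_t+\epsilon_{it},\qquad a_i,b_t\in\mathbb R^r. \tag{1}$$

**Assumption 1.**

(i) The $a_i$ are i.i.d. with law $\mu$. The sequence $\{b_t\}$ is strictly stationary with marginal law $\nu$ and summable strong mixing coefficients. The $\epsilon_{it}$ are i.i.d. The three families are independent.

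(ii) The support of $\mu$ is compact and has nonempty interior. The law $\nu$ has a density that is positive on a compact convex set $\mathcal V$ and zero elsewhere.

(iii) The errors have a positive, continuously differentiable density $g$, and $g'<0$ on $(x_0,\infty)$ for some $x_0\ge0$.

Let $\mathcal U$ be the convex hull of the support of $\mu$, and write
$$C=\max_{\mathcal U\times\mathcal V}|a'b|,\quad S(x)=P[\epsilon_{it}>x],\quad p=1-\tau,\quad q=S^{-1}(p),\quad \gamma=-g'/g .$$
The conditional $\tau$-quantile is $Q(a,b)=q+a'b$. Thus (1) is a QFM with $r(\tau)=r+1$ factors if $q\ne0$, namely a constant and $b_t$, and with $r(\tau)=r$ if $q=0$.

Following CDG, let $\Theta^k$ be the set of matrices $m=\Lambda F'$ with $k$ factors such that $F'F/T=I_k$, $\Lambda'\Lambda/N$ is diagonal with non-increasing entries, and the rows of $\Lambda$ and $F$ lie in compact sets $\mathcal A^k$ and $\mathcal F^k$. The QFA estimator $\hat m=\hat\Lambda\hat F'$ is a global minimizer over $\Theta^k$ of
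$$\mathbb M_{NT}(m)=\frac1{NT}\sum_{i,t}\rho_\tau(X_{it}-m_{it}),\qquad \rho_\tau(u)=(\tau-\mathbf 1\{u\le0\})u .$$
The columns $\hat F_1,\dots,\hat F_k$ are the right singular vectors of $\hat m$. All statements about them hold up to sign.

The expected excess loss is finite without any moment condition:
$$\ell(y)=\mathbb E[\rho_\tau(\epsilon_{it}-q-y)-\rho_\tau(\epsilon_{it}-q)]=\int_0^y\{p-S(q+x)\}\,dx .$$
The population objective is
$$R(m)=\iint\ell(m-Q)\,d\mu\,d\nu .$$
We write $R_{NT}$ for the same expression with the integrals replaced by averages over $i$ and $t$.

### 2.2 Transport Potentials and Examples

By the theorem of Brenier (1991) and McCann (1995), there is a convex function whose gradient maps $\nu$ to $\mu$, and this gradient is $\nu$-a.e. unique. The *Brenier potential* $\psi_\infty$ is that function on $\mathcal V$, normalized by $\int\psi_\infty d\nu=0$. The law $\pi_\infty$ of $(\nabla\psi_\infty(b),b)$ maximizes $\mathbb E[a'b]$ among couplings of $\mu$ and $\nu$.

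For $0<h<\infty$, the *Schrödinger potential* $\psi_h$ is defined by $\int\psi_hd\nu=0$ and the requirement that, for some $\varphi_h$,
$$\pi_h(da,db)=e^{h\{a'b-\varphi_h(a)-\psi_h(b)\}}\mu(da)\nu(db)$$
is a coupling of $\mu$ and $\nu$. Existence and uniqueness of a continuous solution are classical, and also follow from the proof of Theorem 2.

**Example 1. Linearly related laws.** If $\mu$ is the law of $Ab_t$ with $A$ symmetric and positive definite, then $\psi_\infty(b)=\frac12b'Ab$ up to a constant. The Introduction used $A=I_r$.

**Example 2. One mean factor.** If $r=1$, then $\psi_\infty'$ is the quantile function of $\mu$ composed with the distribution function of $\nu$.

**Example 3. An arbitrary convex function.** Let $\psi$ be twice continuously differentiable near $\mathcal V$, with positive definite Hessian. If $\mu$ is the law of $\nabla\psi(b_t)$, then Assumption 1(ii) holds and $\psi_\infty=\psi$ up to a constant.

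## 3 One Factor in the Tail

### 3.1 The Limit of the Estimator

**Assumption 2.**

(i) $q\ge8C$.

(ii) Either (a) $g$ is symmetric and $x_0=0$, or (b) $q\ge3x_0$ and $3p\le S(C)$.

(iii) $\Theta^1$ contains every rank-one matrix with entries in $[q/2,2q]$. The entries of its elements are bounded in absolute value by $Bq$, for a fixed $B\ge2$.

Parts (i) and (ii) hold for all $\tau$ close enough to one. Part (iii) holds, for instance, with $\mathcal A^1=[-2q,2q]$ and $\mathcal F^1=[-4,4]$. Put $\underline g=\min_{|x|\le(B+1)q}g(x)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $k=1$.*

*(i) Among bounded products $\lambda(a)f(b)$, the objective $R$ has an a.e. unique minimizer $m_\tau=\lambda_\tau f_\tau$. Both functions can be chosen positive and continuous, with $\int f_\tau^2d\nu=1$.*

*(ii) The function $f_\tau$ is strictly convex on $\mathcal V$. If $\mu$ and $\nu$ are symmetric about the origin, then $f_\tau$ is even.*

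*(iii) Uniformly over levels satisfying Assumption 2,*
$$\Big[\frac1T\sum_{t=1}^T\{\hat f_t-f_\tau(b_t)\}^2\Big]^{1/2}=O_P\Big(\frac1{q\,\underline g\,L}\Big).$$

**Remark 1.1:** For fixed $\tau$ the rate is $1/L$, as in Theorem 1 of CDG. The limit, however, is not in the span of the true quantile factors $(1,b_t')$. The $R^2$ from regressing $\hat f_t$ on a constant and $b_t$ converges to a number below one. In the symmetric case it converges to zero.

**Remark 1.2:** The lower tail is covered by applying the theorem to $-X_{it}$. Under Assumption 2 with case (ii)(a), the fitted range between the levels $1-\tau$ and $\tau$ therefore converges to a strictly convex function of $b_t$. The true range is the constant $2q$.

**Remark 1.3:** The main step of the proof is that $R$ grows quadratically around $m_\tau$ on the *whole* parameter space. Taking absolute values improves any product. A bounded number of alternating minimizations, which are population steps of CDG's iterative algorithm, then moves it into a region where $R$ is strongly convex in $(\log\lambda,\log f)$.

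### 3.2 Extreme Quantiles

Since the intercept $q$ dominates, $f_\tau$ is close to one. Correlations and regressions with an intercept depend only on its variation, so we study
$$\psi_\tau=q(f_\tau-1).$$
Let $\bar a,\bar b$ be the means of $\mu,\nu$, and let $\Sigma_a$ be the covariance matrix of $\mu$.

**Theorem 2.** *Let Assumption 1 hold, and suppose that $\gamma(x)\to h\in[0,\infty]$ as $x\to\infty$. As $\tau\to1$, the following limits hold uniformly on $\mathcal V$.*

*(i) If $h=\infty$, then $\psi_\tau$ converges to the Brenier potential $\psi_\infty$.*

*(ii) If $0<h<\infty$, then $\psi_\tau$ converges to the Schrödinger potential $\psi_h$.*

*(iii) If $h=0$, then $\psi_\tau(b)\to\bar a'(b-\bar b)$.*

*(iv) If $h=0$, $\bar a=\bar b=0$, and $\gamma(x+z)/\gamma(x)\to1$ locally uniformly in $z$, then*
$$\frac{\psi_\tau(b)}{\gamma(q)}\to\frac12\big\{b'\Sigma_ab-\mathbb E[b_t'\Sigma_ab_t]\big\}.$$

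*In cases (i) and (ii), the law of $(a_i,b_t)$ given $X_{it}>m_\tau(a_i,b_t)$ converges weakly to $\pi_h$.*

**Remark 2.1:** Gaussian errors fall under (i) and logistic errors under (ii). Student errors, including Cauchy errors, fall under (iii), and under (iv) in centered designs. By Example 3, with Gaussian errors any smooth, uniformly convex function of the mean factors is the limiting tail factor for some law of the loadings.

**Remark 2.2:** For intuition, note that $(q+\varphi)(1+\psi/q)\approx q+\varphi(a)+\psi(b)$. A single factor with a large intercept thus acts as a pair of additive effects. With light tails, underprediction becomes prohibitively costly. QFA then minimizes $\int\varphi\,d\mu+\int\psi\,d\nu$ subject to $\varphi(a)+\psi(b)\ge a'b$, which is the Kantorovich dual problem. The cells that exceed their fitted quantile form the optimal matching of units to dates.

**Remark 2.3:** The two limits can be taken jointly. Suppose that Assumption 2(iii) holds, $\tau\to1$ and $\underline gL\to\infty$. In cases (i) and (ii), Theorems 1 and 2 give
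$$\frac1T\sum_{t=1}^T\{q(\hat f_t-1)-\psi_h(b_t)\}^2\overset{p}{\to}0 .$$
For Gaussian and logistic errors, $\underline g$ is bounded below by a constant times a power of $p$. Hence $1-\tau=L^{-c}$ is allowed for small $c>0$. We do not claim that this range is sharp.

## 4 Several Factors and the Selection of Their Number

With strong factors and fixed $\tau$, CDG's rank estimator is consistent. Section 3 then describes a researcher who fits one factor regardless. To study the complete procedure, we let the mean factors be moderately weak:
$$X_{it}=\delta\,a_i'b_t+\epsilon_{it},\qquad \delta=\delta_{NT}. \tag{2}$$

**Assumption 3.**

(i) $\bar a=\bar b=0$, $\mathbb E[b_tb_t']=I_r$, and $\Sigma_a=\mathrm{diag}(\sigma_1,\dots,\sigma_r)$ with $\sigma_1>\dots>\sigma_r$.

(ii) $\delta\to0$ and $\delta^2L\to\infty$.

(iii) $\mathcal A^k$ and $\mathcal F^k$ are fixed, sufficiently large balls centered at the origin.

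Write $\mathbf b_j=(b_{j1},\dots,b_{jT})'$ for the path of the $j$th mean factor. Squares are taken entrywise.

### 4.1 The Estimated Factors

**Theorem 3.** *In model (2), let Assumptions 1 and 3 hold. Fix $\tau$ with $q\neq0$, and let $1\le k\le r$. Then*
$$\Big\|\hat F_1-\mathbf 1-\frac{\gamma(q)\delta^2}{2q}\sum_{j=k}^r\sigma_j(\mathbf b_j^2-\mathbf 1)\Big\|=o_P(\delta^2),$$
*and $\|\hat F_{j+1}-\mathbf b_j\|=o_P(1)$ for $1\le j<k$.*

**Remark 3.1:** The level $\tau$ need not be extreme. Suppose that $g'(q)\ne0$ and that $\nu$ is symmetric. Then the $R^2$ of the *first* QFA factor on a constant and $b_t$ tends to zero, while that of every other QFA factor tends to one. This includes $k=r$, that is, using the number of mean factors at another quantile.

### 4.2 Selecting the Number of Factors

CDG fit $k\ge r+1$ factors and count the diagonal entries $\hat\sigma_j$ of $\hat\Lambda'\hat\Lambda/N$ above a threshold. The choice used in their applications is
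$$\hat r_{\rm rank}=\#\{j:\hat\sigma_j>\hat\sigma_1L^{-2/3}\}.$$
For comparison, subtract the grand mean from $\hat m$, and let $\tilde\sigma$ be the largest squared singular value of the result. Define $\tilde r=\#\{j:\hat\sigma_j>\tilde\sigma L^{-2/3}\}$.

**Theorem 4.** *In model (2), let Assumptions 1 and 3 hold with $\delta=dL^{-1/3}$ for a constant $d>0$. Fix $k\ge r+1$, and fix $\tau$ such that $q^2\ne d^2\sigma_j$ for all $j$. With probability approaching one,*
$$\hat r_{\rm rank}=\begin{cases}r,&q=0,\\ 1+\#\{j:d^2\sigma_j>q^2\},&q\ne0,\end{cases}\qquad\text{and}\qquad \tilde r=r(\tau).$$

**Remark 4.1:** The threshold is proportional to $\hat\sigma_1\approx q^2$, so it grows with the intercept. The selected number therefore falls to one as $\tau$ moves into either tail, although the true number stays at $r+1$. Whenever $q^2>d^2\sigma_r$, re-estimating with $\hat r_{\rm rank}$ factors leads to Theorem 3. In this model, centering the threshold removes the problem.

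## 5 The Empirical Evidence Revisited

In CDG's three panels, $L^{-2/3}$ equals 0.21, 0.17 and 0.13. A factor is discarded unless its eigenvalue reaches this fraction of the leading one, which in the tails includes the squared intercept. The scaling in Theorem 4 preserves this comparison in the limit.

Three features of their tables agree with Theorems 3 and 4.

- The selected numbers are hump-shaped. For the climate data they are $1,1,2,4,6,4,2,1,1$.
- The single tail factor has a lower $R^2$ on the PCA factors than the median factors do.
- In all four cases with two factors away from the median, the first has the lower $R^2$. The pairs are $(0.759,0.848)$, $(0.755,0.905)$, $(0.796,0.871)$ and $(0.316,0.911)$.

We have not reanalyzed these data, and we do not claim that the reported factors are spurious. For example, our model does not explain the correlation of 0.87 between CDG's interquantile range and the volatility of PCA residuals. The theorems show that a varying $\hat r_{\rm rank}$ and a low linear $R^2$ do not by themselves establish factors beyond those in the mean.

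## 6 Conclusions

Unlike principal components, quantile factors are not nested. In the location models studied here, the factors left out of the fit reappear as a nonlinear function inside the leading estimated factor. Far in a Gaussian tail, with one fitted factor, that function is an optimal transport potential.

Three questions remain open:

- the limit with several fitted factors when the mean factors are strong;
- unbounded factors and loadings;
- the fastest rate at which $\tau$ may approach one in Remark 2.3.

## Appendix: Proofs

### A.1 A Stochastic Bound

This is the peeling argument behind Theorem 1 of CDG, centered at a matrix that need not be the true quantile.

**Lemma 1.** *Condition on $\{a_i\}$ and $\{b_t\}$. Suppose that $m^\circ\in\Theta^k$, $c>0$ and $\omega\ge0$ are nonrandom and satisfy*
$$R_{NT}(m)-R_{NT}(m^\circ)\ge c(\|m-m^\circ\|^2-\omega^2)\quad\text{for all }m\in\Theta^k .$$
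*Then $P[\|\hat m-m^\circ\|>\eta]\lesssim\sqrt k/(cL\eta)$ for all $\eta>2\omega$, with an absolute constant.*

*Proof.* Let $\mathbb G(m)$ be $\mathbb M_{NT}(m)-\mathbb M_{NT}(m^\circ)$ minus its mean $R_{NT}(m)-R_{NT}(m^\circ)$. Let $\Xi$ be a matrix of independent random signs. Its expected operator norm is $\lesssim\sqrt N+\sqrt T$.

The function $\rho_\tau$ is 1-Lipschitz, and $m-m^\circ$ has rank at most $2k$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{\|m-m^\circ\|\le x}|\mathbb G(m)|\le4\,\mathbb E\sup_{\|m-m^\circ\|\le x}|\langle\Xi,m-m^\circ\rangle|\lesssim\frac{\sqrt k\,x}{L}.$$
If $2^j\eta<\|\hat m-m^\circ\|\le2^{j+1}\eta$, then optimality of $\hat m$ implies $|\mathbb G(\hat m)|\ge\frac34c\,4^j\eta^2$. Apply Markov's inequality and sum over $j\ge0$. ∎

### A.2 The One-Factor Objective

Assumptions 1(iii) and 2(i)–(ii) are in force. The two lemmas below use nothing about $\mu$ and $\nu$ except $|a'b|\le C$. They apply equally when the integrals are averages over $i$ and $t$ and $\lambda,f$ are vectors. They also apply with the roles of $a$ and $b$ exchanged.

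Write $\lambda_-$ and $\lambda_+$ for the essential infimum and supremum, and put $\kappa(\lambda)=\lambda_+/\lambda_-$.

**Lemma 2.** *Let $\lambda\ge0$ be bounded and not a.e. zero. For each $b\in\mathcal V$, the function $x\mapsto\int\ell(\lambda x-Q)d\mu$ has a unique minimizer $f(b)$, characterized by*
$$\int\lambda(a)\{S(\lambda(a)f(b)-a'b)-p\}\,d\mu(a)=0. \tag{3}$$
*It satisfies*
$$\lambda_+f(b)\ge q-C,\qquad \lambda_-f(b)\le q+C,\qquad \lambda_-|f(b)-f(\tilde b)|\le\max_{a\in\mathcal U}|a'(b-\tilde b)|. \tag{4}$$
*The truncated function $\min\{f,Bq/\lambda_+\}$ also satisfies (4). If $\lambda_->0$, then (4) implies*
$$\kappa(f)\le1+\tfrac27\kappa(\lambda),\qquad \frac{7q}{8\kappa(\lambda)}\le\lambda f\le\frac{9q\,\kappa(\lambda)}8. \tag{5}$$

*Proof.* The left side of (3) is minus the derivative of the objective. As a function of $f(b)$, it decreases strictly and continuously from a positive to a negative limit.

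If the first inequality in (4) failed, the argument of $S$ would be below $q$ a.e. If the second failed, it would be above $q$ a.e. If the third failed, the arguments at $b$ and $\tilde b$ would be strictly ordered a.e. Each possibility contradicts (3).

Truncation preserves (4) because it is 1-Lipschitz and $Bq\ge q-C$. Finally, (4) gives $f_+-f_-\le2C/\lambda_-$ and $f_-\ge(q-C)/\lambda_+$. These bounds, (4) and $C\le q/8$ yield (5). ∎

Let $I=[7q/12,\,27q/16]$, and let $\mathcal K$ be the set of products with values in $I$.

**Lemma 3.** *$R$ has a unique minimizer $m^*$ on $\mathcal K$. There is $c_B>0$, depending only on $B$, such that every product with $|m|\le Bq$ satisfies*
$$R(m)-R(m^*)\ge c_B\,\underline g\,\|m-m^*\|^2 .$$

*Proof. Step 1: convexity in logarithms.* Fix $(a,b)$, write $z=a'b$, and put $J(s)=\ell(e^s-Q)$. For $m=e^s\in I$,
$$J''(s)=m\{p-S(m-z)+m\,g(m-z)\}.$$
Here $m-z\ge11q/24>x_0$. If $m\ge Q$, then $p-S(m-z)\ge0$. If $m<Q$, monotonicity of $g$ gives
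$$S(m-z)-p=\int_{m-z}^qg\le(Q-m)\,g(m-z).$$
Since $2m-Q\ge q/24$, in both cases
$$J''(s)\ge q^2\underline g/42. \tag{6}$$

The set $\log\mathcal K$ consists of the additive functions $u(a)+v(b)$ with values in $\log I$. It is closed and convex in $L^2$. By (6), $R$ is continuous and strongly convex on it as a function of $\log m$. Hence $R$ has a unique minimizer $m^*$ on $\mathcal K$, and for $m\in\mathcal K$,
$$R(m)-R(m^*)\ge\frac{q^2\underline g}{84}\|\log m-\log m^*\|^2\ge\frac{\underline g}{336}\|m-m^*\|^2. \tag{7}$$

*Step 2: signs.* For $x\ge0$,
$$\ell(-x-Q)-\ell(x-Q)=\int_0^x\{S(u-z)+S(-u-z)-2p\}\,du .$$
The integrand is at least $S(C+u)+S(C-u)-2p$. In case (a) of Assumption 2(ii), this bound is non-decreasing in $u$, so it is at least $2\{S(C)-p\}$. In case (b), it is at least $S(C)-2p\ge\{S(C)-p\}/2$. Also $S(C)-p=\int_C^qg\ge7q\underline g/8$. Since $|m|\le Bq$, it follows that
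$$R(m)-R(|m|)\ge\frac{7\underline g}{64B}\big\|m-|m|\big\|^2. \tag{8}$$

*Step 3: alternating minimization.* Write $m^{(0)}=|m|=\lambda f$ with $\lambda,f\ge0$ and $\lambda$ not a.e. zero. If $m=0$, take $\lambda=1$ and $f=0$. Then $f\le Bq/\lambda_+$ a.e.

On $[0,Bq/\lambda_+]$, the objective of Lemma 2 has second derivative at least $\underline g\int\lambda^2d\mu$, and its minimizer is the truncated solution. Replace $f$ by that solution to obtain $m^{(1)}$. Then update $\lambda$ in the same way, and continue alternately. All iterates take values in $[0,Bq]$, and
$$R(m^{(j)})-R(m^{(j+1)})\ge\tfrac12\underline g\,\|m^{(j)}-m^{(j+1)}\|^2. \tag{9}$$

Let $\kappa_j$ be the ratio $\kappa$ of the function produced at step $j$. Truncation and (4) give $\kappa_1\le8B/7$, and (5) gives $\kappa_{j+1}\le1+\frac27\kappa_j$. This recursion has fixed point $7/5$, so $\kappa_n\le3/2$ for some $n$ depending only on $B$. The second part of (5) then shows that $m^{(n+1)}\in\mathcal K$.

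Add (8), the inequalities (9) for $0\le j\le n$, and (7) at $m^{(n+1)}$. The $n+3$ increments sum to $m-m^*$, so the Cauchy–Schwarz inequality finishes the proof. ∎

### A.3 Proof of Theorem 1

*(i)* The product $m^*$ in Lemma 3 does not depend on $B$, which can be taken arbitrarily large. Hence $m_\tau=m^*$ is the unique minimizer among all bounded products. Write it as $\lambda f$, with both functions positive, bounded and bounded away from zero, and with $\int f^2d\nu=1$.

By minimality, each function agrees a.e. with the solution of (3) given the other. We use these solutions as versions. By (4), they are Lipschitz on $\mathcal U$ and $\mathcal V$. Equation (3) and its counterpart now hold at every point.

Inequalities (4) and (5) remain true with suprema and infima taken over all of $\mathcal U$ and $\mathcal V$. Applying (5) in both directions gives
$$\kappa(\lambda),\ \kappa(f)\le7/5,\qquad m_\tau\in I\ \text{ on }\ \mathcal U\times\mathcal V. \tag{10}$$

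*(ii)* Let $b\ne\tilde b$ and $s\in(0,1)$. Put $b_s=sb+(1-s)\tilde b$ and $f_s=sf(b)+(1-s)f(\tilde b)$. By (10), the arguments of $S$ in (3) exceed $x_0$, and $S$ is strictly convex there. Therefore
$$\int\lambda(a)\{S(\lambda(a)f_s-a'b_s)-p\}\,d\mu\le0 .$$
This means $f(b_s)\le f_s$. Equality requires
$$\lambda(a)\{f(b)-f(\tilde b)\}=a'(b-\tilde b)\quad\text{on the support of }\mu. \tag{11}$$
Symmetrically, $\lambda$ is convex, with the corresponding condition for equality.

Suppose that (11) holds. The support of $\mu$ contains a ball, so $f(b)\ne f(\tilde b)$ and $\lambda(a)=v'a$ on that ball for some $v$. Then $\lambda$ is affine on every segment in the ball. The equality condition for $\lambda$ gives $f(x)\,v'(a-\tilde a)=x'(a-\tilde a)$ for all $x\in\mathcal V$ and all $a,\tilde a$ in the ball. Hence $f(x)v=x$, and $m_\tau(a,x)=a'x\le C$ on the ball. This contradicts (10), so $f$ is strictly convex.

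In the symmetric case, $m_\tau(-a,-b)$ is also a minimizer. Uniqueness and the normalization give $f(-b)=f(b)$.

*(iii)* Let $m^\dagger$ be the minimizer given by Lemma 3 for $R_{NT}$. It lies in $\Theta^1$ by Assumption 2(iii). Lemmas 1 and 3 yield $\|\hat m-m^\dagger\|=O_P(1/(\underline gL))$.

Next regard $m_\tau$ as the matrix with entries $m_\tau(a_i,b_t)$. Put
$$\Delta=\log m^\dagger-\log m_\tau,\qquad G(a,b)=m_\tau\{p-S(m_\tau-a'b)\},\qquad G_{it}=G(a_i,b_t).$$
Since $G=J'(\log m_\tau)$, inequality (6) gives
$$0\ge R_{NT}(m^\dagger)-R_{NT}(m_\tau)\ge\langle G,\Delta\rangle+\frac{q^2\underline g}{84}\|\Delta\|^2 .$$
The matrix $\Delta$ is additive. Hence $|\langle G,\Delta\rangle|\le\zeta\|\Delta\|$, where
$$\zeta^2=\frac1N\sum_i\Big(\frac1T\sum_tG_{it}\Big)^2+\frac1T\sum_t\Big(\frac1N\sum_iG_{it}\Big)^2 .$$

We have $|G|\le2q$. By (3) and its counterpart, $G$ integrates to zero in each variable separately. Independence and the covariance inequality for bounded mixing sequences give $\mathbb E\zeta^2\lesssim q^2/L^2$. Therefore
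$$\|m^\dagger-m_\tau\|\le2q\|\Delta\|=O_P(1/(\underline gL)).$$

Finally, let $\tilde F$ be the vector $(f_\tau(b_t))_t$ rescaled to norm one. The scaling constant is $1+O_P(T^{-1/2})$. Choose the sign of $\hat F$ so that the angle $\theta$ between $\hat F$ and $\tilde F$ is at most $\pi/2$. Then
$$\|\hat m-m_\tau\|\ge\|m_\tau\|\sin\theta\ge\frac q{2\sqrt2}\|\hat F-\tilde F\| .$$
Since $q\underline g\le1$, the claim follows. None of the constants depends on $\tau$. ∎

### A.4 Proof of Theorem 2

Assumption 2(i)–(ii) holds for $\tau$ near one, and $q\to\infty$.

*Compactness.* Put $\varphi_\tau=\lambda_\tau-q$. By continuity and the normalization, $f_\tau(b_0)=1$ for some $b_0\in\mathcal V$. Thus (10) gives $f_\tau\ge5/7$ and $\lambda_\tau\ge7q/12$.

The third inequality in (4) now shows that $\varphi_\tau$ and $\psi_\tau$ are Lipschitz uniformly in $\tau$. They are also uniformly bounded. Indeed $\psi_\tau(b_0)=0$, and (4) at $b_0$ gives $\sup\varphi_\tau\ge-C$ and $\inf\varphi_\tau\le C$. The normalization reads
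$$\int\psi_\tau\,d\nu=-\frac1{2q}\int\psi_\tau^2\,d\nu. \tag{12}$$

By the Arzelà–Ascoli theorem, it suffices to identify any uniform subsequential limit $(\varphi,\psi)$. The function $\psi$ is convex with $\int\psi\,d\nu=0$, and uniformly
$$y_\tau:=m_\tau-Q=\varphi_\tau+\psi_\tau+\varphi_\tau\psi_\tau/q-a'b\ \longrightarrow\ y:=\varphi+\psi-a'b .$$

Let $\pi^\tau$ be the measure whose density with respect to $\mu\otimes\nu$ is
$$\frac{S(q+y_\tau)}{S(q)}=\exp\Big\{-\int_0^{y_\tau}\frac{g(q+x)}{S(q+x)}\,dx\Big\}. \tag{13}$$
It is proportional to the conditional law in the theorem. We have $\lambda_\tau/q\to1$ and $f_\tau\to1$ uniformly. Hence (3) and its counterpart show that the marginal densities of $\pi^\tau$ with respect to $\mu$ and $\nu$ tend uniformly to one. Along a further subsequence, $\pi^\tau$ converges weakly to a coupling $\pi$ of $\mu$ and $\nu$. By l'Hôpital's rule, $g/S\to h$.

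*(i)* Suppose that $y<0$ at a point of the support of $\mu\otimes\nu$. Then (13) diverges uniformly on a neighborhood of positive measure. This is impossible, since the mass of $\pi^\tau$ tends to one. So $y\ge0$ on the support.

For each $\eta>0$, (13) tends uniformly to zero on the open set $\{y>\eta\}$. Hence $y=0$ $\pi$-a.e. It follows that, for $\pi$-a.e. $(a,b)$ and all $\tilde b\in\mathcal V$,
$$\psi(\tilde b)\ge a'\tilde b-\varphi(a)=\psi(b)+a'(\tilde b-b).$$
Since $\psi$ is differentiable $\nu$-a.e., we get $a=\nabla\psi(b)$ $\pi$-a.e. Thus $\nabla\psi$ maps $\nu$ to $\mu$. The Brenier–McCann theorem gives $\psi=\psi_\infty$ and $\pi=\pi_\infty$.

*(ii)* The density (13) converges uniformly to $e^{-hy}$, which is therefore the density of a coupling. Let $\tilde y$ come from any other continuous solution. The difference $y-\tilde y$ is additive and both couplings have the same marginals, so
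$$\iint(e^{-hy}-e^{-h\tilde y})(y-\tilde y)\,d\mu\,d\nu=0 .$$
The integrand is negative wherever $y\ne\tilde y$. So $y=\tilde y$ a.e., which gives $\psi=\psi_h$ and $\pi=\pi_h$.

*(iii)* Now $g(q+x)/g(q)\to1$, and so $\ell'(x)/g(q)\to x$, locally uniformly. Equation (3) says $\int\lambda_\tau\ell'(y_\tau)d\mu=0$. Divide it by $q\,g(q)$ and pass to the limit to obtain $\int y\,d\mu=0$. Hence $\psi(b)=\bar a'(b-\bar b)$. Likewise $\int y\,d\nu=0$, so $\varphi(a)=a'\bar b$.

*(iv)* By (iii), $\varphi_\tau\to0$, $\psi_\tau\to0$ and $y_\tau\to-a'b$. Write $\gamma_q=\gamma(q)>0$. Locally uniformly,
$$\frac{g(q+x)}{g(q)}=1-\gamma_qx+o(\gamma_q),\qquad \frac{\ell'(x)}{g(q)}=x-\frac{\gamma_q}2x^2+o(\gamma_q).$$
Put $w=\lambda_\tau/q=1+\varphi_\tau/q$, so that $y_\tau=\varphi_\tau+w\psi_\tau-a'b$. Since $\bar a=0$, equation (3) becomes
$$\psi_\tau(b)\int w^2d\mu=c_\tau+\frac1q\int\varphi_\tau(a)\,a'b\,d\mu+\frac{\gamma_q}2\,b'\Sigma_ab+o(\gamma_q), \tag{14}$$
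uniformly in $b$, where $c_\tau$ is a constant.

Let osc denote supremum minus infimum. Again because $\bar a=0$, the integral on the right of (14) is $O(\mathrm{osc}\,\varphi_\tau)$. Thus $\mathrm{osc}\,\psi_\tau\lesssim\gamma_q+\mathrm{osc}\,\varphi_\tau/q$. The same bound holds with the two functions exchanged, so both oscillations are $O(\gamma_q)$.

The second term on the right of (14) is therefore $o(\gamma_q)$. Moreover $\psi_\tau(b_0)=0$, so (12) gives $\int\psi_\tau d\nu=o(\gamma_q)$. This determines $c_\tau$ up to $o(\gamma_q)$ and proves the claim. ∎

### A.5 Proof of Theorem 3

We use two perturbation bounds (Stewart and Sun, 1990). A perturbation of norm $\varepsilon$ moves each singular value by at most $\varepsilon$ (Weyl). If a singular value is separated by $\Gamma$ from the others and from zero, its pair of singular vectors moves by $O(\varepsilon/\Gamma)$, up to sign (Wedin).

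Throughout, $Q_{it}=q+\delta a_i'b_t$, $g_0=g(q)$ and $\gamma=\gamma(q)$. Inequalities hold with probability approaching one.

*Step 1: a candidate.* Put
$$e_{it}=\sum_{j\ge k}a_{ji}b_{jt},\qquad W=Q+\tfrac12\gamma\delta^2e^2,$$
and let $m^\circ$ be the best rank-$k$ approximation of $W$ in $\|\cdot\|$.

Let $\mathbf a_j=(a_{ji})_{i\le N}$. The systems $(\mathbf 1,\mathbf a_j/\sqrt{\sigma_j})_j$ and $(\mathbf 1,\mathbf b_j)_j$ have Gram matrices $I+O_P(1/L)$. The Gram–Schmidt procedure changes them by $O_P(1/L)$ into orthonormal systems $(\mathbf 1,\tilde{\mathbf a}_j)_j$ and $(\mathbf 1,\tilde{\mathbf b}_j)_j$. Define
$$Q_0=q\mathbf 1\mathbf 1'+\delta\sum_{j=1}^r\sqrt{\sigma_j}\,\tilde{\mathbf a}_j\tilde{\mathbf b}_j'. \tag{15}$$
Then $\|Q-Q_0\|=O_P(\delta/L)=o_P(\delta^2)$ and $\|W-Q_0\|=O_P(\delta^2)$.

By the perturbation bounds, the singular values and the first singular pair of $W$ differ from those of $Q_0$ by $O_P(\delta^2)$. The next $r$ pairs differ by $O_P(\delta)$. In particular,
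$$\|m^\circ-Q+\delta e\|=O_P(\delta^2). \tag{16}$$
Also, the ratio of the $(k+1)$th to the $k$th singular value of $W$ is at most a fixed $\vartheta\in(0,1)$.

Let $H_a\subset\mathbb R^N$ and $H_b\subset\mathbb R^T$ consist of the polynomials of degree at most two, evaluated at the $a_i$ and the $b_t$. Let $\Pi$ be the orthogonal projection on $H=H_a\otimes H_b$. It projects rows and columns separately, so it does not increase rank. The matrices $Q$, $e$, $W$ and $m^\circ$ belong to $H$.

The monomials are bounded, and their Gram matrices have positive definite limits by Assumption 1(ii). Hence, for a constant $K$,
$$\max_{i,t}|Z_{it}|\le K\|Z\|\quad\text{for all }Z\in H, \tag{17}$$
and similarly on $H_a$ and $H_b$. Thus (16) holds entrywise. Also $m^\circ\in\Theta^k$, since its singular vectors have bounded entries. A Taylor expansion of $\ell'$ gives, uniformly in $i$ and $t$,
$$w:=\ell'(m^\circ-Q)=g_0\{m^\circ-Q-\tfrac12\gamma\delta^2e^2\}+o_P(\delta^2)=-g_0(W-m^\circ)+o_P(\delta^2). \tag{18}$$

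*Step 2: global quadratic growth.* Take $m\in\Theta^k$ and put $\Delta=m-m^\circ$. By the choice of $\vartheta$ and the Eckart–Young theorem, $m^\circ$ is also a best rank-$k$ approximation of $m^\circ+(W-m^\circ)/\vartheta$. Compare it with $\Pi m=m^\circ+\Pi\Delta$ and expand the square. This gives
$$\langle W-m^\circ,\Delta\rangle=\langle W-m^\circ,\Pi\Delta\rangle\le\tfrac12\vartheta\|\Pi\Delta\|^2. \tag{19}$$

Write
$$R_{NT}(m)-R_{NT}(m^\circ)=\langle w,\Delta\rangle+D,$$
where $D$ is the average of $D_{it}(\Delta_{it})$ and
$$D_{it}(x)=\ell(m^\circ_{it}-Q_{it}+x)-\ell(m^\circ_{it}-Q_{it})-w_{it}x .$$
The parameter space is bounded and $g$ is positive, so $D\ge c\|\Delta\|^2$ for a constant $c>0$.

Fix $\vartheta_1\in(\vartheta,1)$. Choose $\eta>0$ such that $g\ge\vartheta_1g_0$ on $[q-2\eta,q+2\eta]$. Each $D_{it}$ is convex, vanishes at zero together with its derivative, and has $D_{it}''\ge\vartheta_1g_0$ on $[-\eta,\eta]$. Therefore
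$$D_{it}(x)\ge\vartheta_1g_0\,(xz-z^2/2)\quad\text{for all }x\in\mathbb R,\ |z|\le\eta .$$

Suppose first that $\|\Delta\|\le\eta/K$. By (17) we may take $z=(\Pi\Delta)_{it}$. Averaging gives $D\ge\frac12\vartheta_1g_0\|\Pi\Delta\|^2$. Combined with (18) and (19), this yields
$$R_{NT}(m)-R_{NT}(m^\circ)\ge(1-\vartheta/\vartheta_1)\,D-o_P(\delta^2)\|\Delta\| .$$
Suppose instead that $\|\Delta\|>\eta/K$. Since $\|w\|=O_P(\delta)$, we have $|\langle w,\Delta\rangle|\le\frac12c\|\Delta\|^2$.

The remainders do not depend on $m$. So Lemma 1 applies with a fixed constant and $\omega=o_P(\delta^2)$, and
$$\|\hat m-m^\circ\|=O_P(1/L)+o_P(\delta^2)=o_P(\delta^2).$$

*Step 3: the factors.* Let $(u,v)$ be the first singular pair of $W$, with signs chosen so that each is $\mathbf 1+O_P(\delta^2)$. Wedin's bound gives $\|\hat F_1-v\|=o_P(\delta^2)$, and $\|\hat F_{j+1}-\mathbf b_j\|=o_P(1)$ for $j<k$.

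We have $W'u/N=sv$ with $s=q+O_P(\delta^2)$. By (15), $Q_0'u/N$ is a constant vector plus $O_P(\delta^3)$. Furthermore,
$$\frac{(W-Q_0)'u}N=\frac{\gamma\delta^2}2\,\frac{(e^2)'\mathbf 1}N+o_P(\delta^2)=\frac{\gamma\delta^2}2\sum_{j\ge k}\sigma_j\mathbf b_j^2+o_P(\delta^2).$$
Hence, for a scalar $c_0$,
$$v=c_0\mathbf 1+\frac{\gamma\delta^2}{2q}\sum_{j\ge k}\sigma_j(\mathbf b_j^2-\mathbf 1)+o_P(\delta^2).$$
Finally, $\langle v,\mathbf 1\rangle=1-\frac12\|v-\mathbf 1\|^2=1+O_P(\delta^4)$ and $\langle\mathbf b_j^2-\mathbf 1,\mathbf 1\rangle=o_P(1)$. So $c_0=1+o_P(\delta^2)$. ∎

### A.6 Proof of Theorem 4

The matrix $Q$ has rank at most $r+1\le k$, and its singular vectors have bounded entries. We can complete its factors to $k$ bounded orthonormal vectors by orthonormalizing further monomials in $b_t$, and give the added factors zero loadings. Thus $Q\in\Theta^k$ with probability approaching one.

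Since $R_{NT}(m)-R_{NT}(Q)\gtrsim\|m-Q\|^2$ on $\Theta^k$, Lemma 1 gives $\|\hat m-Q\|=O_P(1/L)$. Hence $\|\hat m-Q_0\|=O_P(1/L)$ as well. The $\hat\sigma_j$ are the squared singular values of $\hat m$. By (15) and Weyl's bound, they consist of:

- one value $q^2+o_P(1)$, present only if $q\ne0$;
- the values $d^2\sigma_jL^{-2/3}\{1+o_P(1)\}$ for $j=1,\dots,r$;
- remaining values of order $O_P(L^{-2})$.

If $q\ne0$, the threshold of $\hat r_{\rm rank}$ is $q^2L^{-2/3}\{1+o_P(1)\}$, which gives the stated count. If $q=0$, it is of exact order $L^{-4/3}$, so it separates the second group from the third.

The grand mean of $Q_0$ is $q$, so $\tilde\sigma=d^2\sigma_1L^{-2/3}\{1+o_P(1)\}$ for every $q$. The threshold of $\tilde r$ is thus of exact order $L^{-4/3}$, and $\tilde r=r(\tau)$ with probability approaching one. ∎
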